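\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\Top}{\operatorname{top}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Simultaneous approximation under restricted assignment:\\
the ratio of min-max fairness is $17/10$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under restricted assignment, each job has one processing time and must
run without preemption on one of a given set of machines. It has been
known for twenty years that some schedule approximates all feasible
schedules within a factor of $2$ in every prefix sum of the sorted
loads, and hence in every monotone symmetric norm. We prove that a
min-max fair schedule, which minimizes the sorted loads
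lexicographically, always achieves the factor $17/10$. When the number
of machines is unbounded this constant is exact, and it cannot be
improved by choosing any other schedule whose makespan is within $9\%$
of the minimum. With no condition on the makespan, the best factor valid
for all numbers of machines lies between $3/2$ and $17/10$. The upper
bound is an existence result, since min-max fair schedules are NP-hard
to compute.

\medskip\noindent{\bf Keywords.} scheduling; restricted assignment;
simultaneous approximation ratio; min-max fairness; majorization
\end{abstract}

\section{Introduction}

There are two classical ways to ask that a schedule be fair to all
machines. \emph{Min-max fairness} minimizes the largest load, then the
second largest, and so on. \emph{Global fairness} asks that, for every
$k$, the $k$ busiest machines together carry nearly as little as they
can. A min-max fair schedule always exists, but it may raise the loads
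of many machines to obtain a tiny gain on one. This paper determines how
much global fairness can be lost in this way when each job is restricted
to a subset of the machines.

The study of fairness through prefix sums was developed by \citet{KRT},
\citet{GMP} and \citet{KK}. \citet{Wan} asked, for each scheduling
environment, for the best factor within which one schedule can
approximate all others, regardless of running time. This factor is the
weak simultaneous approximation ratio (WAR). For non-preemptive
scheduling, Wan showed that it lies in $(1,3/2]$ on $m\geq3$ identical
machines and is $\Theta(\sqrt m)$ on related or unrelated machines. For
identical machines, \citet{AT} had obtained an all-norm guarantee of
$1.388$.

Restricted assignment lies between identical and unrelated machines, and
its WAR is still bounded by a constant. If all jobs have the same
length, one schedule is optimal for all prefix sums, so the two notions
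of fairness agree \citep{AAWY,KRT}. For arbitrary lengths, \citet{AERW}
gave a $2$-approximation for all $\ell_p$ norms at once, and \citet{GM}
extended it to all monotone symmetric norms. To our knowledge, no factor
below $2$ was known, even as an existence statement. The bounds below
$2$ of \citet{Sve} and \citet{JR} concern a linear relaxation of the
makespan alone. The algorithm of \citet{CS} approximates the best
simultaneous factor of a given instance, but does not bound that factor.

An instance $\mathcal I$ has machines $M_1,\dots,M_m$ and jobs
$J_1,\dots,J_n$. Job $J_j$ has a length $p_j>0$ and a nonempty set of
eligible machines. A schedule $S$ assigns each job to one eligible
machine. The load $L_i^S$ is the total length assigned to $M_i$, and
$L(S)=(L_1^S,\dots,L_m^S)$. The largest load is the makespan, and $C^*$
denotes the minimum makespan.

For a vector $X$, let $\overleftarrow X$ be its non-increasing
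rearrangement, and let $\Top_k(X)$ be the sum of the first $k$
coordinates of $\overleftarrow X$. Write $X\preceq_sY$ if
$\Top_k(X)\leq\Top_k(Y)$ for all $k$. Following \citet{Wan}, let $s(S)$
be the least $\alpha$ such that $L(S)\preceq_s\alpha L(T)$ for every
schedule $T$, and set
\[
WAR(RA)=\sup_{\mathcal I}\ \min_S\ s(S).
\]
The supremum is over restricted assignment instances with any number of
machines. The number $s(S)$ is also the worst approximation ratio of $S$
over all monotone symmetric norms of the loads \citep{GM}. We call $H$
\emph{fairer} than $S$ if $\overleftarrow{L(H)}$ is lexicographically
smaller than $\overleftarrow{L(S)}$. A schedule is \emph{min-max fair}
if no schedule is fairer.

Table~\ref{tab} lists our results. The upper bounds hold for every $m$.
The lower bounds are approached as $m$ grows, and they hold even when
every job has at most two eligible machines.

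\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
choice of the schedule $S$ & lower bound & upper bound\\ \hline
min-max fair & $17/10$ & $17/10$\\ \hline
best with makespan $\leq\beta C^*$, for fixed $1\leq\beta<34/31$
 & $17/10$ & $17/10$\\ \hline
best of all schedules, giving $WAR(RA)$ & $3/2$ & $17/10$\\ \hline
\end{tabular}
\caption{The worst-case value of $s(S)$ under restricted assignment}
\label{tab}
\end{table}

We do not determine the exact value in the last row, and we do not
improve the factor $2$ for polynomial-time algorithms. The proof does
give a polynomial-time way to combine two given schedules
(Corollary~\ref{co:merge}).

Two of our ideas have classical precedents. \citet{SW} proved
simultaneous guarantees by combining two schedules. Piecewise linear
weight functions come from the analysis of bin packing, where $17/10$ is
also the asymptotic ratio of First Fit \citep{JDUGG}. Our weight
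function is different, and we use no result on bin packing.

Section 2 proves the upper bound for min-max fair schedules. Section 3
proves the matching lower bound for schedules of nearly minimum
makespan. Section 4 treats arbitrary schedules.

\section{Min-max fair schedules}

To compare a schedule $S$ with a schedule $T$, we start from $T$ and
relieve the busy machines by sending jobs to their places in $S$. Each
job is either \emph{unsettled} or \emph{settled}. An unsettled job sits
on its machine in $T$, and a settled job sits on its machine in $S$.
These two machines may coincide. The current assignment is always a
feasible schedule.

\medskip
\noindent\textbf{Algorithm SETTLE (with input $S$ and $T$)}

\noindent Initially all jobs are unsettled. Take the distinct positive
coordinates $\tau$ of $L(S)$ in decreasing order. For each of them
perform the following two steps, called \emph{phase $\tau$}.
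\begin{itemize}
\item[1.] While some machine has current load at least $\tau$ and holds
an unsettled job, settle a longest unsettled job on that machine.
\item[2.] If some machine $M_i$ with $L_i^S\geq\tau$ has current load
different from $L_i^S$, stop and return the current schedule. Otherwise
the phase is \emph{passed}.
\end{itemize}

\begin{lemma}\label{le:settle}
If SETTLE returns a schedule, then that schedule is fairer than $S$. If
phase $\tau$ is passed, then all jobs that $S$ assigns to machines with
$L_i^S\geq\tau$ are settled by the end of this phase.
\end{lemma}

\begin{proof}
Let $H$ be the current schedule after step 1 of phase $\tau$. A machine
with $L_i^H\geq\tau$ holds only settled jobs, so its jobs form a subset
of its jobs in $S$. If the phase is passed and $L_i^S\geq\tau$, then
$L_i^H=L_i^S$ and this subset is the whole set. This proves the second
statement.

Suppose that $H$ is returned. Obtain $X$ from $L(H)$ and $Y$ from $L(S)$
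by replacing every coordinate below $\tau$ by $0$. Then $X\leq Y$
coordinatewise and $X\neq Y$. The same is therefore true of
$\overleftarrow X$ and $\overleftarrow Y$. Let $k$ be the first position
where these two vectors differ. Then $\overleftarrow Y_k\geq\tau$, so
$\overleftarrow{L(H)}$ and $\overleftarrow{L(S)}$ agree before position
$k$. The $k$-th largest load of $H$ either equals $\overleftarrow X_k$
or is below $\tau$. In both cases it is less than $\overleftarrow Y_k$,
which is the $k$-th largest load of $S$.
\end{proof}

We will show that $L(S)\preceq_s1.7\,L(T)$ whenever all phases are
passed. The difficulty is that a short job arriving at a machine can
push out a long one, so the total length in motion can grow. We
therefore measure jobs by a weight. The units are chosen for comparing a
load of $17$ in $S$ with a load of $10$ in $T$. Define
\[
d(p)=\begin{cases}
0,&0\leq p\leq2,\\
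(p-2)/3,&2\leq p\leq5,\\
1,&5\leq p\leq7,\\
p-6,&7\leq p\leq10,\\
4,&p\geq10,
\end{cases}
\qquad\qquad w(p)=p-d(p).
\]
Both $d$ and $w$ are non-decreasing and $1$-Lipschitz, and
$0.6\,p\leq w(p)\leq p$. For a collection $X$ of jobs, $p(X)$, $d(X)$
and $w(X)$ denote the sums of $p_j$, $d(p_j)$ and $w(p_j)$ over $X$.

\begin{lemma}\label{le:weight}
Every collection $X$ of jobs satisfies
\[
w(X)\geq\min\{p(X),7\}-1\qquad\text{and}\qquad
w(X)\geq\min\{p(X),17\}-5 .
\]
\end{lemma}

\begin{proof}
Shortening jobs does not increase $w(X)$. So it suffices to show that
$p(X)\leq7$ implies $d(X)\leq1$, and that $p(X)\leq17$ implies
$d(X)\leq5$.

Let $p(X)\leq7$. If at most one job is longer than $2$, then
$d(X)\leq1$. Otherwise, since $d(p)\leq(p-2)/3$ on $[2,7]$, we have
$d(X)\leq(7-4)/3=1$.

Let $p(X)\leq17$, and call a job long if its length exceeds $7$. If no
job is long, then $d(X)\leq17/5$, because $d(p)\leq p/5$ on $[0,7]$. If
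at least two jobs are long, each has weight at least $6$, so
$d(X)\leq17-12=5$. Suppose that exactly one job is long. Let $p$ be its
length and let $z=\max\{10-p,0\}$, so that $d(p)=4-z$. The other jobs
have total length at most $7+z$. Shortening them by at most $z$ in total
brings them into the case of the previous paragraph. As $d$ is
$1$-Lipschitz, they contribute at most $1+z$ to $d(X)$. Hence
$d(X)\leq5$.
\end{proof}

Fix a passed phase $\tau_0\geq17$, and consider the run of SETTLE only
up to the end of this phase. If $J_j$ is settled in phase $17+\delta_j$,
where $\delta_j\geq0$, define its \emph{value} by
\[
v_j=\min\{p_j,\ w(p_j)+\delta_j/2\}.
\]
Thus $w(p_j)\leq v_j\leq p_j$. We call $J_j$ \emph{discounted} if
$v_j<p_j$. A discounted job satisfies
\begin{equation}\label{eq:disc}
v_j=w(p_j)+\delta_j/2\geq p_j-4+\delta_j/2 .
\end{equation}
Let $\out_i$ be the total value of the settled jobs that $T$ assigns to
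$M_i$. Let $\inn_i$ be the total value of the settled jobs that $S$
assigns to $M_i$. Each settled job is counted once in each family of
sums, so
\begin{equation}\label{eq:sum}
\sum_{i=1}^m\inn_i=\sum_{i=1}^m\out_i .
\end{equation}
Finally, let $e_i=\max\{L_i^T-10,0\}$.

\begin{lemma}\label{le:busy}
If $L_i^S\geq\tau_0$, then $\inn_i-\out_i\geq L_i^S-15-e_i$.
\end{lemma}

\begin{proof}
Write $L_i^S=17+\delta$, and let $X$ be the set of jobs on $M_i$ in $S$.
By Lemma~\ref{le:settle}, every job $J_j\in X$ is settled and has
$\delta_j\geq\delta$. If at most one of them is discounted, then
$\inn_i\geq L_i^S-4$. Otherwise (\ref{eq:disc}) and
Lemma~\ref{le:weight} give
$\inn_i\geq w(X)+\delta\geq12+\delta=L_i^S-5$. It remains to note that
$\out_i\leq L_i^T\leq10+e_i$.
\end{proof}

The next lemma is the main step. It says in particular that a machine of
load at most $10$ in $T$ never sends out more value than it receives.

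\begin{lemma}\label{le:balance}
For every machine $M_i$,
\[
\out_i-\inn_i\leq
\begin{cases}
0,&e_i=0,\\
1.7\,e_i+2,&e_i>0.
\end{cases}
\]
\end{lemma}

\begin{proof}
Write $b=L_i^T$ and $e=e_i$, so that $b\leq10+e$. Let $r$ be the number
of settled jobs that $T$ assigns to $M_i$. If $r=0$, then $\out_i=0$ and
we are done.

Suppose that $r\geq1$. Let the last of these $r$ jobs to be settled have
length $y$, and let it be settled in phase $17+\delta$. Let $X$ be the
set of settled jobs on $M_i$ just before that moment. Let $\rho\geq0$ be
the total length of the unsettled jobs on $M_i$ just after it. The value
of $X$ is at most $\inn_i$, and the condition in step 1 gives
\begin{equation}\label{eq:trigger}
p(X)\geq17+\delta-y-\rho .
\end{equation}

\smallskip\noindent\emph{Case 1: $r=1$.}
Here $y+\rho=b$, so $p(X)\geq7+\delta-e$. Also
\[
\out_i\leq w(10+e)+\delta/2=6+e+\delta/2 .
\]
Every job of $X$ has $\delta_j\geq\delta$. According to whether $X$
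contains a discounted job or not, its value is at least $w(X)+\delta/2$
or equals $p(X)$. Lemma~\ref{le:weight} gives
$w(X)\geq\min\{6+\delta-e,6\}$, and therefore
\[
\inn_i\geq\min\{6+\delta-e,\ 6+\delta/2\}.
\]
If $\inn_i\geq6+\delta/2$, then $\out_i-\inn_i\leq e$. This always
happens when $e=0$. Otherwise $e>0$ and $\inn_i\geq6+\delta-e$. Since
$\inn_i\geq0$, we then have $\inn_i\geq0.7(6+\delta-e)$, and so
\[
\out_i-\inn_i\leq1.8+1.7\,e-0.2\,\delta\leq1.7\,e+2 .
\]

\smallskip
In the remaining cases $r\geq2$. The $r$ jobs are settled in
non-increasing order of length, so $y\leq b/2\leq5+e/2$. Let the second
last of them be settled in phase $17+\delta'$. Let $X'\subseteq X$ be
the set of settled jobs on $M_i$ just before that moment. Every job of
$X'$ has $\delta_j\geq\delta'$, and step 1 gives $p(X')\geq17-b$.

\smallskip\noindent\emph{Case 2: $r\geq2$ and no job of $X'$ is
discounted.} Each job of $X\setminus X'$ has value at least $0.6$ times
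its length. By (\ref{eq:trigger}),
\[
\inn_i\geq0.6\,p(X)+0.4\,p(X')\geq17-0.6\,y-0.6\,\rho-0.4\,b .
\]
Since $\out_i\leq b-\rho$ and $y\leq b/2$, we obtain
\[
\out_i-\inn_i\leq1.4\,b+0.6\,y-17\leq1.7\,b-17\leq1.7\,e .
\]

\smallskip\noindent\emph{Case 3: $r\geq2$ and some job of $X'$ is
discounted.} Let $z=\min\{y,5\}$. The last two of the $r$ jobs both have
length at least $z$, so
\begin{equation}\label{eq:out}
\out_i\leq b-\rho-2d(z)+(\delta+\delta')/2 .
\end{equation}
We claim that
\begin{equation}\label{eq:in}
\inn_i\geq12-y-\rho+d(z)+(\delta+\delta')/2 .
\end{equation}

Suppose first that $X$ has exactly one discounted job. This job lies in
$X'$, so (\ref{eq:disc}) and (\ref{eq:trigger}) give
\[
\inn_i\geq p(X)-4+\delta'/2\geq13-y-\rho+\delta+\delta'/2 .
\]
This implies (\ref{eq:in}), because $d(z)\leq1$.

Suppose next that $X$ has at least two discounted jobs. One of them lies
in $X'$, so $\inn_i\geq w(X)+(\delta+\delta')/2$. Apply
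Lemma~\ref{le:weight} to $X$ together with an extra job of length $z$.
By (\ref{eq:trigger}),
\[
w(X)+w(z)\geq\min\{p(X)+z,17\}-5\geq12-\rho-(y-z).
\]
Thus $w(X)\geq12-y-\rho+d(z)$, and (\ref{eq:in}) follows again.

Now subtract (\ref{eq:in}) from (\ref{eq:out}). Since $3d(z)\geq z-2$
and $y-z\leq e/2$,
\[
\out_i-\inn_i\leq b-12+y-3d(z)\leq(b-10)+(y-z)\leq1.5\,e .
\]
This completes the last case.
\end{proof}

\begin{theo}\label{th:upper}
If SETTLE passes all phases on input $S$ and $T$, then
$L(S)\preceq_s\frac{17}{10}L(T)$. Consequently, every min-max fair
schedule $S$ of a restricted assignment instance satisfies
$s(S)\leq\frac{17}{10}$.
\end{theo}

\begin{proof}
Suppose that all phases are passed but the conclusion fails. Let $k$ be
the least index with $\Top_k(L(S))>1.7\Top_k(L(T))$. Let $\tau_0$ and
$t$ be the $k$-th largest loads of $S$ and $T$, respectively. The choice
of $k$ gives $\tau_0>1.7\,t$. Moreover $t>0$, since otherwise
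$\Top_k(L(T))$ would be the total length of all jobs.

Multiplying all lengths by a constant does not affect the choices made
by SETTLE, so we may assume that $t=10$. Then $\tau_0>17$, fewer than
$k$ machines have $e_i>0$, and
\[
\Top_k(L(T))=10k+\sum_{i=1}^me_i .
\]
Apply Lemma~\ref{le:busy} to $k$ machines with the largest loads in $S$,
and Lemma~\ref{le:balance} to all other machines. By (\ref{eq:sum}),
\[
0=\sum_{i=1}^m(\inn_i-\out_i)\geq
\Top_k(L(S))-15k-1.7\sum_{i=1}^me_i-2k .
\]
The right-hand side equals $\Top_k(L(S))-1.7\Top_k(L(T))$, which is
positive. This contradiction proves the first statement.

If $S$ is min-max fair, then by Lemma~\ref{le:settle} all phases are
passed for every $T$. The second statement follows.
\end{proof}

\begin{coro}\label{co:merge}
Given two schedules $S$ and $T$ of a restricted assignment instance, one
can compute in polynomial time a schedule $H$ whose makespan is at most
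that of $S$ and which satisfies $L(H)\preceq_s\frac{17}{10}L(T)$.
\end{coro}

\begin{proof}
Run SETTLE. Whenever it returns a schedule, replace $S$ by that schedule
and start again. By Lemma~\ref{le:settle} the makespan never increases.
A returned schedule differs from $S$ and places each job as $S$ or $T$
does, so it agrees with $T$ on more jobs than $S$ does. Hence there are
at most $n$ replacements. Each run has at most $m$ phases and settles at
most $n$ jobs. Theorem~\ref{th:upper} applies to the last run.
\end{proof}

\section{Schedules of nearly minimum makespan}

Jobs of lengths $2$, $5$ and $10$ have weights $2$, $4$ and $6$. If
loads must stay below $17$, each of the following groups of arriving
jobs pushes out the entire contents of a machine of load $10$:
\[
\{10,2\}\ \to\ \{5,5\},\qquad
\{10,5\}\ \to\ \{2,2,2,2,2\},\qquad
\{5,2\}\ \to\ \{10\}.
\]
All three exchanges preserve weight. We will show that, under a slightly
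smaller load limit, perturbations of them can be combined to push out
more long jobs than they take in. From now on we divide all lengths by
$10$.

In our instances every job has a \emph{home} machine. A \emph{fixed} job
is eligible only at home. A \emph{movable} job has exactly one other
eligible machine, its \emph{target}. The \emph{target load} of a machine
is its load when all movable jobs are at their targets.

Let $1\leq\gamma<\mu\leq2$. A \emph{$(\gamma,\mu)$-amplifier} consists
of a finite ordered set of machines, the jobs whose homes are in this
set, and $N\geq1$ further movable jobs called \emph{inputs}. The inputs
have length $1$, homes outside the set and targets inside it. Exactly
$N+1$ movable jobs, called \emph{outputs}, have homes inside and targets
outside, and they also have length $1$. Every other movable job has its
target later in the order than its home. Each machine in the set must
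satisfy three conditions.
\begin{itemize}
\item[(A1)] The jobs whose home it is have total length at most $1$.
\item[(A2)] Its target load is at most $\gamma$.
\item[(A3)] Its target load, plus the length of any one movable job
whose home it is, is at least $\mu$.
\end{itemize}

An amplifier has the following \emph{forcing property}. If a schedule
puts all inputs at their targets and gives every machine of the
amplifier a load below $\mu$, then it puts all outputs at their targets.
To see this, take the machines in order. By induction, the current
machine holds all jobs whose target it is. By (A3), it cannot also keep
any of its own movable jobs.

\begin{lemma}\label{le:levels}
Suppose that a $(\gamma,\mu)$-amplifier exists. Let $1\leq\alpha<\mu$
and $1\leq\beta<\mu/\gamma$. Then there is an instance, with at most two
eligible machines per job, in which every schedule $S$ of makespan at
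most $\beta C^*$ has $s(S)>\alpha$.
\end{lemma}

\begin{proof}
For an integer $R\geq2$, connect $N(R-1)$ copies of the amplifier in
series, using $N$ outputs of each copy as the inputs of the next. The
resulting \emph{$R$-chain} has $N$ inputs and $NR$ unused outputs, and
it has the forcing property.

Choose $\lambda$ with $\alpha/\mu<\lambda<1$, and put
$t_\ell=\lambda^\ell$. Choose an integer $h$ with $2t_h\leq1$. The
integers $R_0,\dots,R_h\geq2$ will be specified below. A \emph{block of
level $\ell$} consists of an $R_\ell$-chain with all lengths multiplied
by $t_\ell$, and $N$ \emph{entrance} machines, each the home of one
input. We arrange blocks in a tree.
\begin{itemize}
\item There is one block of level $0$. Each of its entrance machines
also holds a fixed job of length $1$.
\item A block of level $\ell<h$ has $R_\ell$ children of level $\ell+1$.
Their $NR_\ell$ entrance machines are the targets of its $NR_\ell$
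outputs, one for each output.
\item The target of each output of a block of level $h$ is a separate
\emph{terminal} machine, which holds a fixed job of length $t_h$.
\end{itemize}

Let $W_\ell$ be $N$ plus the total length of the jobs whose homes lie in
blocks of level less than $\ell$. This number depends only on
$R_0,\dots,R_{\ell-1}$. Since $\alpha t_\ell<\mu t_{\ell+1}$, we can
choose $R_0,\dots,R_h$ in turn so that
\begin{equation}\label{eq:R}
\alpha\,(t_\ell+W_\ell/R_\ell)<\mu\,t_{\ell+1},\qquad 0\leq\ell\leq h .
\end{equation}

If all movable jobs go to their targets, the entrance and terminal
machines have loads at most $1$, and the other machines have loads at
most $\gamma$. Hence $C^*\leq\gamma$.

Let $T$ be the schedule that keeps all jobs at home. Delete from it the
$N$ fixed entrance jobs and the jobs whose homes lie in blocks of level
less than $\ell$. This removes a total length of at most $W_\ell$, and
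by (A1) it leaves every load at most $t_\ell$. So
$\Top_{R_\ell}(L(T))\leq R_\ell t_\ell+W_\ell$.

Suppose now that $S$ has makespan at most $\beta C^*$ and that
$s(S)\leq\alpha$. By (\ref{eq:R}), the average of the $R_\ell$ largest
loads of $S$ is below $\mu t_{\ell+1}$. Therefore, for
$0\leq\ell\leq h$,
\begin{equation}\label{eq:few}
\text{fewer than $R_\ell$ machines have load at least $\mu t_{\ell+1}$
in $S$.}
\end{equation}

Call a block of level $\ell$ \emph{active} if, in $S$, all its machines
have loads below $\mu t_\ell$ and each of its entrance machines holds a
job of length at least $t_\ell$ that is not an input of this block.
Since $\mu\leq2$, no input of an active block is at home. By the forcing
property, all its outputs are at their targets.

The block of level $0$ is active, because
$\beta C^*\leq\beta\gamma<\mu$. Suppose that a block of level $\ell<h$
is active. Then every entrance machine of its $R_\ell$ children holds
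one of its outputs. The children have disjoint sets of machines, so by
(\ref{eq:few}) one of them has all loads below $\mu t_{\ell+1}$. That
child is active.

It follows that some block of level $h$ is active. Its $NR_h$ terminal
machines have load $2t_h>\mu t_{h+1}$, which contradicts (\ref{eq:few})
for $\ell=h$.
\end{proof}

\begin{lemma}\label{le:amp}
For every integer $r\geq1$ there is a
$\left(\frac{31}{20},\ \frac{17}{10}-\frac25\,4^{-r}\right)$-amplifier.
\end{lemma}

\begin{proof}
For $0\leq j\leq r$, put
\[
a_j=\tfrac15\,4^{-j},\qquad x_j=\tfrac15-a_j,\qquad y_j=\tfrac12-a_j .
\]
Jobs of length $x_0=0$ are omitted. The machines are listed in
Table~\ref{tab:amp}. They are ordered by type as
$U_0,V_0,U_1,V_1,\dots,V_{r-1},U_r,Z$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
type & number & target of & own movable jobs & fixed job & target load\\
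\hline
$U_j$, $j<r$ & $3\cdot10^j$ & $1,\ x_j$ & two of length $y_j$
 & $2a_j$ & $\frac65+a_j$\\ \hline
$V_j$, $j<r$ & $6\cdot10^j$ & $1,\ y_j$ & five of length $x_{j+1}$
 & $5a_{j+1}$ & $\frac32+a_{j+1}$\\ \hline
$U_r$ & $10^r$ & $1,\ x_r$ & two of length $y_r$
 & $2a_r$ & $\frac65+a_r$\\ \hline
$Z$ & $2\cdot10^r$ & $x_r,\ y_r$ & one of length $1$
 & none & $\frac7{10}-2a_r$\\ \hline
\end{tabular}
\caption{The machines of the amplifier}
\label{tab:amp}
\end{table}

We first check that the jobs can be matched to targets as the table
requires. For $j<r$, the machines of type $U_j$ supply $6\cdot10^j$ jobs
of length $y_j$, one for each machine of type $V_j$. Those machines
supply $3\cdot10^{j+1}$ jobs of length $x_{j+1}$. If $j+1<r$, this is
one for each machine of type $U_{j+1}$. If $j+1=r$, it is one for each
machine of type $U_r$ or $Z$. The machines of type $U_r$ supply
$2\cdot10^r$ jobs of length $y_r$, one for each machine of type $Z$. In
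every case the target comes later than the home.

Each machine of type $U_j$ or $V_j$ is the target of one input, so
\[
N=9\sum_{j=0}^{r-1}10^j+10^r=2\cdot10^r-1 .
\]
The machines of type $Z$ supply $2\cdot10^r=N+1$ outputs.

On every machine the jobs at home have total length exactly $1$, which
gives (A1). The largest target load is $\frac32+a_1=\frac{31}{20}$,
which gives (A2). The sum in (A3) equals $\frac{17}{10}$ for the types
$U_j$ and $V_j$, and it equals $\frac{17}{10}-2a_r$ for type $Z$.
\end{proof}

\begin{theo}\label{th:exact}
For every fixed $\beta$ with $1\leq\beta<\frac{34}{31}$,
\[
\sup_{\mathcal I}\ \min\{s(S):\ S\text{ has makespan at most }\beta C^*\}
=\frac{17}{10},
\]
where $\mathcal I$ ranges over restricted assignment instances with any
number of machines. The supremum of $s(S)$ over the min-max fair
schedules of these instances is also $\frac{17}{10}$. Both statements
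remain true if each job has at most two eligible machines.
\end{theo}

\begin{proof}
A min-max fair schedule has makespan $C^*$, so Theorem~\ref{th:upper}
gives both upper bounds. Let $1\leq\alpha<\frac{17}{10}$. Since
$\frac{31}{20}\beta<\frac{17}{10}$, we can choose $r$ with
\[
\tfrac{17}{10}-\tfrac25\,4^{-r}>\max\left\{\alpha,\tfrac{31}{20}\beta\right\}.
\]
Lemmas~\ref{le:levels} and~\ref{le:amp} give an instance in which every
schedule of makespan at most $\beta C^*$ has $s(S)>\alpha$. This
includes every min-max fair schedule. Letting $\alpha$ tend to
$\frac{17}{10}$ proves both lower bounds.
\end{proof}

\section{Arbitrary schedules}

A schedule with $s(S)\leq\alpha$ has makespan at most $\alpha C^*$. So
an amplifier with $\gamma=1$ gives a lower bound for all schedules.

\begin{theo}\label{th:war}
With the number of machines unbounded,
$\frac32\leq WAR(RA)\leq\frac{17}{10}$. The lower bound holds even if
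each job has at most two eligible machines.
\end{theo}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}. For the lower
bound, take three machines. The first is the target of a single input
and the home of two movable jobs of length $\frac12$. These two jobs
have the second and the third machine as their respective targets. Each
of those machines is the home of one output. The target loads are $1$,
$\frac12$ and $\frac12$, so this is a $(1,\frac32)$-amplifier with
$N=1$.

Let $1\leq\alpha<\frac32$, and apply Lemma~\ref{le:levels} with
$\beta=\alpha$. In the resulting instance, a schedule of makespan at
most $\alpha C^*$ has $s(S)>\alpha$ by the lemma. Every other schedule
has $s(S)>\alpha$ because of its makespan. Letting $\alpha$ tend to
$\frac32$ completes the proof.
\end{proof}

It is NP-hard to approximate the makespan within a factor below $3/2$,
even with at most two eligible machines per job \citep{EKS}. The lower
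bound of Theorem~\ref{th:war} needs no complexity assumption: in its
instances a better simultaneous approximation does not exist.

\end{document}
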